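# How Many Accounts Does a Password Frequency List Give Away?

Claude

*Autonomous unpublished manuscript*

Or, why the exponent is 5/7

***Abstract*—A password frequency list records how often each password occurs in a dataset but omits the passwords. An attacker who knows every password but one can sometimes read the last from the exact list, which is one reason such lists are published with noise. We ask how many accounts the exact list can give away in total. The attacker may have arbitrary knowledge about each of the $N$ users, provided that the passwords are independent given this knowledge. We prove that the worst-case expected number of extra accounts cracked is $N^{5/7}$, up to a factor $O(\log^2 N)$. More generally, among any $s\ge\sqrt N$ users it is $N^{2/7}s^{3/7}$, up to the same factor. The standard entropy argument gives only $O(N^{3/4})$. Our lower bound is an efficient attack that re-identifies counts in pairs through their sums. For every fixed $\epsilon$ it also succeeds against the differentially private exponential mechanism used to publish the Yahoo! frequency corpus. Thus, for independent users, that mechanism and the exact list have the same worst-case total damage up to logarithmic factors.**

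## I. Introduction

The frequency list of $N$ passwords is the sequence $f_1\ge f_2\ge\dots$ of their multiplicities, with the labels removed. It tells a defender how well any guessing attack could do. Bonneau [4] collected such lists for about 70 million Yahoo! users. They remained unpublished until Blocki, Datta and Bonneau [3] showed how to release them with differential privacy.

The case for adding noise in [3] is an example in which an attacker knows nine of ten passwords and deduces the tenth. That attacker gains one account. An organization would also want to know how far the attack scales. Can a well-informed attacker turn one list into an advantage against many users at once?

It is easy to gain about $\sqrt N$ accounts, by arranging that many well-separated counts with one uncertain user each. One can gain about $N^{2/3}$ by using $N^{1/3}$ teams of about $N^{2/3}$ users, where each team chooses between two passwords. If the counts are far enough apart, their order reveals their labels, and the attacker guesses each team's majority. With more teams the counts overlap and the labels appear to be lost.

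Now suppose the attacker knows that exactly 100 users hold either an old default password or a new one. If only two entries of the list add up to 100, both are identified, however many other entries lie nearby. Counts that are individually well hidden can therefore be exposed in pairs.

**Contributions:** We turn this observation into an attack that gains $\Omega(N^{5/7})$ accounts with one guess per account (Theorem 1). The attack tolerates noise, and it applies to the exponential mechanism of [3].

Our main result is that no attack and no choice of independent password distributions can do better, up to a factor $O(\log^2N)$ (Theorem 2). The distributions may differ from user to user, and we assume nothing about their entropy or support.

The proof shows that the users' own randomness acts like noise on the counts. This noise has one weakness: it may preserve the totals of small blocks of passwords. We then bound the information that passes through such noise once the labels are removed.

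## II. Background

### A. Frequency Lists

User $u$ has password $X_u$, and $c_p$ is the number of users with password $p$. The frequency list $f$ consists of the counts $c_p$ in nonincreasing order, padded with zeros. It is an integer partition of $N$.

On input $f$, the exponential mechanism $\mathcal E^\epsilon$ [12], [3] outputs a partition $\tilde f$, of any integer, with probability proportional to $\exp(-\epsilon\|f-\tilde f\|_1/2)$. It is $\epsilon$-differentially private [6].

We write $L=\log_2(2N)$. Implied constants are absolute unless marked otherwise.

### B. Advantage

We model background knowledge by letting $X_1,\dots,X_N$ be **independent**, with arbitrary distributions on a countable set that are known to the attacker. A known password is a point mass. This covers the example of [3], and it allows separate side information about every user.

**Definition 1.** *The advantage against user $u$ is*
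$$\mathbf{adv}_u=\mathrm{TV}\big((X_u,f),\,(X'_u,f)\big),$$
*where $X_u'$ is a copy of $X_u$ independent of all the passwords, and $\mathrm{TV}$ is total variation distance between laws.*

### C. Security Implications

Suppose an attacker sees $f$ and then chooses a set of guesses, of any size, for each account. An attacker without $f$ can run the same strategy on a simulated list. Their success probabilities against $u$ differ by at most $\mathbf{adv}_u$.

Hence $\sum_{u\in S}\mathbf{adv}_u$ bounds the expected number of extra accounts cracked in a set $S$, for every guessing budget. The same bound holds if a randomized function of $f$ is published in its place. We do not treat attackers who revise their guesses after seeing the outcomes on other accounts.

### D. Goal

We want the largest possible value of $\sum_{u\in S}\mathbf{adv}_u$ when $|S|=s$. We use the following standard inequalities, with entropies in nats [14].

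**Fact 1.**

- *(a) If $\omega$ is a fair bit and $Y$ has laws $P_0,P_1$ given $\omega$, then $I(\omega;Y)\ge \mathrm{TV}(P_0,P_1)^2/2$.*
- *(b) If $Z$ has independent coordinates, then $\sum_i I(Z_i;Y)\le I(Z;Y)$. If $W$ is independent of $Z$, then $I(Z;Y)\le I(Z;Y\mid W)$.*
- *(c) $I(Z;Y)\le I(Z;Y')+H(Y\mid Y')$.*
- *(d) If $\Lambda$ is a function of $\theta$ and the law $Q_\Lambda$ depends only on $\Lambda$, then $I(\theta;Y)\le H(\Lambda)+\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid\theta)\,\|\,Q_\Lambda)$.*
- *(e) (Donsker–Varadhan) If $g\ge0$ and $\bar g(y)=\mathbb E\,g(y,\Phi)$, then $I(Y;\Phi)\ge\mathbb E\ln\big(g(Y,\Phi)/\bar g(Y)\big)$.*

**Standard Techniques.** There are at most $\exp(\pi\sqrt{2N/3})$ partitions of $N$ [15]. Pinsker's inequality and Fact 1(b) give $2\sum_u\mathbf{adv}_u^2\le H(f)=O(\sqrt N)$, so
$$\sum_{u\in S}\mathbf{adv}_u=O(N^{1/4}s^{1/2}).\tag{1}$$
No argument that uses only the number of possible outputs can improve on the resulting $O(N^{3/4})$. Publishing the majority choice in each of $\sqrt N$ equal teams attains it.

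## III. The Pairing Attack

**Definition 2.** *Let $\sigma\ge1$. A mechanism $f\mapsto\tilde f$ is $\sigma$-accurate if $\Pr[|\tilde f_i-f_i|\ge z\sigma]\le z^{-3}$ for all $f$, all $i$ and all $z\ge1$.*

Publishing the exact list is $1$-accurate.

**Theorem 1.** *Let $N$ be sufficiently large and let $\sigma^{3/2}\sqrt N\le s\le N$. For every $\sigma$-accurate mechanism there is an instance in which at most $s$ users are each uniform on two passwords, and all other passwords are known, with the following property. Given $\tilde f$, a polynomial-time attacker with one guess per account cracks*
$$\Omega\big(N^{2/7}s^{3/7}\sigma^{-1/7}\big)$$
*more accounts in expectation than any one-guess attacker without $\tilde f$.*

The proof is in the appendix. To see where the exponent comes from, take $m$ teams of $v\approx N/m$ users. Use known users to scatter the $2m$ counts over a range of length $T\approx N/m$. The attacker knows the sum of each team's two counts exactly, and knows each count to within about $\sqrt v$. About $\sqrt v\,(m/T)^2$ wrong pairs of entries pass both tests. This stays small up to $m\approx N^{3/7}$, and guessing majorities then gains $m\sqrt v\approx N^{5/7}$.

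*a) The Exponential Mechanism is Accurate:* The analysis in [3] bounds cumulative error. We need a bound for each entry.

**Lemma 1.** *If $\tilde f\leftarrow\mathcal E^\epsilon(f)$, then $\Pr[\tilde f_i=f_i+j]\le e^{-\epsilon|j|/2}$ for all $i$ and $j$.*

*Proof:* Given a partition $y$ with $y_i=f_i+j$, replace that entry by $f_i$ and sort, obtaining $y'$. For fixed $i,j$ this map is injective. If $j>0$, every changed position $a$ has $a\ge i$ and $y_a\ge y'_a\ge f_i\ge f_a$. If $j<0$, every changed position has $a\le i$ and $y_a\le y_a'\le f_i\le f_a$. In both cases $\|y'-f\|_1=\|y-f\|_1-|j|$. So $\Pr[\tilde f=y]=e^{-\epsilon|j|/2}\Pr[\tilde f=y']$, and we sum over $y$. ∎

Summing over $j$ shows that $\mathcal E^\epsilon$ is $O(\epsilon^{-1}\ln(2/\epsilon))$-accurate for $\epsilon\le1$, and $O(1)$-accurate for $\epsilon>1$.

## IV. No Attack Does Better

**Theorem 2.** *For all independent passwords $X_1,\dots,X_N$ and every set $S$ of users,*
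$$\sum_{u\in S}\mathbf{adv}_u=O\big(N^{2/7}|S|^{3/7}L^2\big).$$

In particular, at most $O(\sqrt N\gamma^{-7/4}L^{7/2})$ users have advantage at least $\gamma$. Together with Theorem 1 and Lemma 1, this answers our question.

**Corollary 1.** *The worst-case expected number of extra accounts given away by the exact list is $\Omega(N^{5/7})$ and $O(N^{5/7}\log^2N)$. For $\mathcal E^\epsilon$ with $\epsilon$ fixed, it is $\Omega_\epsilon(N^{5/7})$ and $O(N^{5/7}\log^2N)$.*

### A. Reduction to Random Orientations

Consider a multigraph with $N$ edges, with loops allowed and counted twice in degrees. Each edge $e$ uses an independent fair bit $\omega_e$ to choose one of its ends. Let $c_p$ count the edges that choose $p$, and let $f$ be the sorted list of counts. The *bias* of $e$ is the total variation distance between the laws of $f$ given the two values of $\omega_e$.

**Theorem 3.** *In every multigraph with $N$ edges, the $s$-th largest bias is $O(L^2N^{2/7}s^{-4/7})$.*

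*Proof of Theorem 2 from Theorem 3:* Draw two independent passwords from each user's distribution and join them by an edge. Let a fair bit decide which is $X_u$ and which is $X'_u$. These variables have the joint law in Definition 1. Given the multigraph, the distance between $(X_u,f)$ and $(X_u',f)$ is exactly the bias of the edge of $u$. By convexity, $\mathbf{adv}_u$ is at most the expected bias. In every multigraph the biases of $s$ edges sum to at most $\sum_{j\le s}O(L^2N^{2/7}j^{-4/7})=O(L^2N^{2/7}s^{3/7})$. ∎

In proving Theorem 3 we may assume that $N$ is large and $s\ge\sqrt N$. Let $\Delta$ be the power of two with
$$N^{4/7}s^{-1/7}\le\Delta<2N^{4/7}s^{-1/7}.$$
Then $N^{3/7}\le\Delta<2\sqrt N$. We will find a few sets of edges such that $f$ carries only about $\Delta$ nats about a random half of each. The hidden half supplies the noise.

### B. Finding Noise in the Data

Independently for each edge, let $Z_e=\omega_e$ with probability $1/2$ and $Z_e=\bot$ otherwise. For a set $F$ of edges, let $c^F$ be the vector of counts contributed by $F$, and let $Z_F=(Z_e)_{e\in F}$. Define
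$$h(F)=H(c^F\mid Z_F),\qquad \delta_F(p,q)=\mathbb E\,\mathrm{TV}\big(P,\;P+\mathbf 1_p-\mathbf 1_q\big).$$
Here $P$ is the law of $c^F$ given $Z_F$, and addition denotes translation. Thus $\delta_F(p,q)$ measures how noticeable it is to move one user from $q$ to $p$. It is symmetric and satisfies the triangle inequality.

**Lemma 2.** *If $e\in F$ has distinct ends $p,q$, then $\delta_F(p,q)^2\le4\big(h(F)-h(F\setminus e)\big)$.*

*Proof:* We have $h(F\setminus e)=H(c^F\mid Z_F,\omega_e)$. By Fact 1(a) and Jensen's inequality,
$$h(F)-h(F\setminus e)=I(\omega_e;c^F\mid Z_F)=\tfrac12I(\omega_e;c^F\mid Z_{F\setminus e})\ge\tfrac14\delta_{F\setminus e}(p,q)^2 .$$
Adding $e$ convolves each conditional law with an independent vector, so $\delta_F\le\delta_{F\setminus e}$. ∎

In particular, deleting edges never increases $h$. We say that a set of edges *spans* the vertices it touches.

**Lemma 3.** *Let $G$ have $N$ edges and at most $8N/\Delta$ vertices, and let $S$ be a set of $s$ edges. There are disjoint subsets $K_0$ and $K_D$ of $S$, where $D$ ranges over the powers of two in $[\Delta,N/\Delta]$, that together contain at least $s/2$ edges and satisfy the following.*

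1. *The non-loop edges of $K_0$ span at most $8\Delta$ vertices.*
2. *$K_D$ spans at most $8N/D$ vertices. These can be partitioned into blocks of size two or three, each containing a vertex of degree less than $D$ in $G$.*
3. *Any $p,q$ in the same block of $K_D$ satisfy $\delta_{K_D}(p,q)\le24L\sqrt{N/(Ds)}$.*

*Proof:* Put the loops of $S$ in $K_0$, and let $E_\Delta$ be the rest of $S$. We process $D=\Delta,2\Delta,\dots$ in turn, maintaining that $E_D$ spans at most $8N/D$ vertices. Once $D>N/\Delta$, we add $E_D$ to $K_0$ and stop.

At stage $D$, call a vertex *high* if its degree in $G$ is at least $D$, and *low* otherwise. There are at most $2N/D$ high vertices. Set $\tau=16NL^2/(Ds)$ and $F=E_D$, and apply the following rules until neither applies.

- If some $e\in F$ has $h(F)-h(F\setminus e)>\tau$, discard $e$.
- If some set $A$ of high vertices spanned by $F$ has fewer than $|A|$ low neighbors in $F$, move all edges of $F$ that meet $A$ into $E_{2D}$.

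Let $K_D$ be the final $F$.

Since $h(E_D)\le8NL/D$, the stage discards at most $s/(2L)$ edges. There are at most $L$ stages, so at most $s/2$ edges are discarded in all. The sets $A$ used within a stage are disjoint. Hence $E_{2D}$ spans at most $2N/D$ high vertices and at most $2N/D$ low ones, which maintains the invariant.

By Hall's theorem, $K_D$ contains a matching of all its high vertices to low vertices. Extend it to a maximal matching. Every matching edge has a low end. Every unmatched vertex is low and adjacent to some matching edge, and we assign it to one such edge.

Pair up the vertices assigned to each matching edge, and make each pair a block. The ends of the matching edge, together with the leftover vertex if there is one, form another block. Every block contains a low vertex, and its vertices are within distance three in $K_D$. By Lemma 2 each edge of $K_D$ has $\delta_{K_D}\le2\sqrt\tau$, so $\delta_{K_D}\le6\sqrt\tau$ within blocks. ∎

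### C. Noise That Preserves Block Totals

For a positive integer $\ell$, let $U=V+V'$. Here $V$ is uniform on $\{0,\dots,\ell-1\}$, and $V'$ is an independent integer with $\Pr[V'=x]\propto e^{-|x|/\ell}$. We use three properties:

- $U\bmod\ell$ is uniform.
- The function $x\mapsto\ln\Pr[U=x]$ is $1/\ell$-Lipschitz.
- $\mathbb E|V'|=1/\sinh(1/\ell)\le\ell$.

**Definition 3.** *(Block channel) Let $r\in\{2,3\}$, and let $\ell\le D\le T$ be powers of two. The input $\theta$ consists of $n$ points $\theta_i\in\mathbb Z_D\times\mathbb Z_T^{r-1}$ whose first $r-1$ coordinates are multiples of $\ell$. Using independent copies of $U$, set*
$$Y_i=\theta_i+\Big(U_{i,1},\dots,U_{i,r-1},-\sum_{j<r}U_{i,j}\Big).$$
*The output is $\Phi=(\phi^1,\dots,\phi^r)$, where $\phi^j(x)=|\{i:Y_i^j=x\}|$ is the histogram of the $j$-th coordinates.*

**Lemma 4.** *Suppose that $n,T\le N$ and*
$$T\le\ell\Delta,\qquad DT\le\ell\Delta^2,\qquad nT^2\le\ell^2\Delta^3.\tag{2}$$
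*Then $I(\theta;\Phi)=O(\Delta L^2)$ for every distribution of $\theta$.*

The proof is in the appendix. It sets aside frequently repeated inputs and compares the remaining histograms with independent Poisson counts. The middle condition in (2) reflects the pairing attack, which can decode about $\sqrt{DT/\ell}$ pairs.

### D. Putting the Pieces Together

**Lemma 5.** *In the setting of Lemma 3, let $f^G$ be the sorted list of counts of $G$. Each of the sets $K=K_0$ and $K=K_D$ satisfies $I(Z_K;f^G)=O(\Delta L^3)$.*

*Proof:* By Fact 1(b) we may fix the bits of all edges outside $K$. For $K_0$, at most $8\Delta$ counts remain random, so the information is at most $8\Delta L$.

Now let $K=K_D$ and $Z=Z_K$. Let $c$ be the vector of counts on the vertices spanned by $K$. It is a fixed translate of $c^K$.

*Types of blocks.* Write each block as $(p_1,\dots,p_r)$, with $p_1$ of degree less than $D$. Its *type* is $(r,T)$, where $T$ is the least power of two that is at least $D$ and exceeds every degree in the block.

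A block with $T>N/\Delta$ contains a vertex of degree above $N/(2\Delta)$. There are at most $4\Delta$ such blocks, and their counts have entropy $O(\Delta L)$. Call the other blocks *active*.

The active blocks fall into $O(L)$ types, each with $\Delta\le D\le T\le N/\Delta$. A type has $n\le4N/T$ blocks. For $T=D$ this follows from Lemma 3. For $T>D$ it holds because each block has a vertex of degree at least $T/2$.

For each active type, let $\ell$ be the power of two with
$$2T\sqrt{ND}\,\Delta^{-5/2}\le\ell<4T\sqrt{ND}\,\Delta^{-5/2}.$$
Then
$$\frac{\ell\Delta}{T}\ge2\sqrt{\frac{ND}{\Delta^3}}\ge1,\qquad \frac{\ell\Delta^2}{DT}\ge2\sqrt{\frac N{D\Delta}}\ge1,\qquad\frac{\ell^2\Delta^3}{nT^2}\ge\frac{DT}{\Delta^2}\ge1 .$$
So (2) holds and $\ell\ge1$. Also $\ell/D\le4N^{3/2}/\Delta^4\le4N^{-3/14}\le1$. Finally, the definition of $\Delta$ gives
$$n\ell\sqrt{\frac N{Ds}}\le\frac{16N^2}{\Delta^{5/2}\sqrt s}\le16\Delta.\tag{3}$$

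Let $\Psi(c)$ record, for each active type and each $j$, the histogram of the counts $c_{p_j}$. We reduce these counts modulo $D$ for $j=1$ and modulo $T$ otherwise. The true counts are smaller than the moduli. Hence $\Psi(c)$ and the counts of the inactive blocks determine $f^G$, and it suffices to bound $I(Z;\Psi(c))$.

*Adding noise.* For an active block $B$, define a random operation $O_B$. For each $j<r$, it replaces $c_{p_j}$ by $\ell\lfloor c_{p_j}/\ell\rfloor+U$, with a fresh copy of $U$, and adjusts $c_{p_r}$ to preserve the block total. Let $\tilde c$ be the result of applying every $O_B$.

The part of $\Psi(\tilde c)$ belonging to one type is the output of a block channel whose input is a function of $c$. Different types use independent noise. Lemma 4 and data processing therefore give
$$I(Z;\Psi(\tilde c))=O(\Delta L^3).\tag{4}$$

*The noise changes little.* Fix $Z$ and let $P$ be the conditional law of $c$. For a block $B$ and $j<r$, put $x=\mathbf 1_{p_j}-\mathbf 1_{p_r}$ and $\delta_j=\mathrm{TV}(P,P+x)$.

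Step $j$ of $O_B$ has two parts. The first averages a law over segments of $\ell$ consecutive points in direction $x$. On a segment, each value differs from the average by at most the sum of the absolute consecutive differences. So this part moves $P$ by at most $\ell\delta_j$ in total variation. The second part translates by $V'x$, which moves $P$ by at most $\mathbb E|V'|\,\delta_j\le\ell\delta_j$. Random operations contract total variation, so
$$\mathrm{TV}(P,PO_B)\le2\ell\sum_{j<r}\delta_j .$$

Let $W$ be the transportation distance whose cost is the number of blocks on which two vectors differ. The laws $P$ and $PO_B$ have the same marginal outside $B$. Coupling them optimally given those coordinates shows that $W(P,PO_B)\le\mathrm{TV}(P,PO_B)$. No $O_B$ increases $W$, since we can apply it with the same noise to both vectors. By the triangle inequality, the distance from $P$ to the conditional law of $\tilde c$ is at most $\sum_B\mathrm{TV}(P,PO_B)$.

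Now average over $Z$, and use Lemma 3 and (3) for each type. We obtain a joint law of $(Z,c,\tilde c)$ that preserves the laws of $(Z,c)$ and $(Z,\tilde c)$, and in which $c$ and $\tilde c$ differ on $O(\Delta L^2)$ blocks in expectation.

To recover $\Psi(c)$ from $\Psi(\tilde c)$, it suffices to give the number of differing blocks and their types and old and new residues. Each item costs $O(L)$ nats, so $H(\Psi(c)\mid\Psi(\tilde c))=O(\Delta L^3)$. Fact 1(c) and (4) finish the proof. ∎

*Proof of Theorem 3:* Let $S$ be a set of $s$ edges, each of bias at least $\gamma$. Merge all vertices of degree less than $\Delta$ into one vertex, keeping every edge and its bit. The resulting multigraph $G$ has at most $2N/\Delta+1\le8N/\Delta$ vertices.

To recover $f$ from $f^G$, it suffices to know how many merged vertices have each count in $\{1,\dots,\Delta-1\}$, since this also determines their total. Hence $H(f\mid f^G)\le\Delta L$.

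Apply Lemma 3 to $G$ and $S$. By Fact 1(a), every $e\in S$ has $I(Z_e;f)=\frac12I(\omega_e;f)\ge\gamma^2/4$. For each resulting set $K$, Fact 1(b), Fact 1(c) and Lemma 5 give
$$|K|\gamma^2/4\le I(Z_K;f)\le I(Z_K;f^G)+\Delta L=O(\Delta L^3).$$
There are at most $L+1$ sets, and they contain at least $s/2$ edges. So $s\gamma^2=O(\Delta L^4)$, which gives $\gamma=O(L^2N^{2/7}s^{-4/7})$. ∎

## V. Related Work

*a) Private Frequency Lists:* Following [3], Suresh [17] and Manurangsi [11] determined the optimal order of the $\ell_1$ error for private release of integer partitions. Those results measure the cost of the noise. They do not bound what is revealed without it.

*b) Privacy Without Noise:* The idea that an attacker's uncertainty can replace added noise was developed by Bhaskar et al. [2], Bassily et al. [1] and Desfontaines et al. [5]. Blocki et al. [3] suggest that some of Bonneau's summary statistics may be private in this sense. That line of work protects every user under assumptions on how uncertain the attacker is. We assume only independence, so individual users can be exposed, and we bound the total.

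*c) Entropy Bounds:* The argument for (1) is standard; compare Xu and Raginsky [19]. It is the best bound for our question that we know how to obtain from earlier results. Hao and Orlitsky [8] study the entropy of frequency lists of i.i.d. samples.

*d) Permutation Channels:* The closest relatives of Lemma 4 are the bounds for noisy permutation channels of Makur [10], Tang and Polyanskiy [18], and Han and Niles-Weed [7]. These also compare shuffled observations with a product law, but they shuffle whole, independent observations. In our channel the coordinates of a block are dependent and are shuffled separately. The distinction matters, because a block left intact could be identified by its total.

*e) Techniques:* The random arrival order in the proof of Lemma 4 adapts the entropy method of Radhakrishnan [16] and Linial and Luria [9]. The use of Fact 1(d) follows Yang and Barron [20]. Revealing a random subset of the variables is a familiar device; see Montanari [13].

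## VI. Conclusions and Future Work

For independent users, an exact frequency list gives away $N^{5/7}$ accounts in the worst case, up to logarithmic factors. The exponential mechanism with fixed $\epsilon$ gives away as many.

This is not a recommendation to publish exact lists. Differential privacy limits the risk to each user, which Theorem 2 does not. Our bounds are also asymptotic and give no useful numerical guarantee at the size of the Yahoo! corpus. Nor is the attack evidence against that release, since it needs very detailed background knowledge.

Three questions remain open:

- Can the factor $\log^2N$ be removed?
- Does the exponent change when the attacker adapts to the outcomes of guesses on other accounts?
- How many accounts does $\mathcal E^\epsilon$ give away for $N^{-1/3}\ll\epsilon\ll1$? Up to logarithms, our attack gains $N^{5/7}\epsilon^{1/7}$. This meets Theorem 2 at one end of the range and the $O(\epsilon N)$ bound from differential privacy at the other.

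## Appendix

**Reminder of Theorem 1.** *For large $N$ and $\sigma^{3/2}\sqrt N\le s\le N$, every $\sigma$-accurate mechanism has an instance with at most $s$ uncertain users on which an efficient one-guess attacker gains $\Omega(N^{2/7}s^{3/7}\sigma^{-1/7})$ accounts in expectation.*

*Proof of Theorem 1.* Choose a large absolute constant $C_0$, and then a much larger one $C_1$. Set
$$v=\Big\lceil C_1\big(s^2\sqrt\sigma/N\big)^{4/7}\Big\rceil,\quad m=\Big\lfloor\frac s{8v}\Big\rfloor,\quad w=20\sqrt v,\quad d=10\sigma,\quad T=\big\lceil C_0m\sqrt{w\sigma}\,\big\rceil .$$
The hypotheses give $v\ge C_1\sigma^2$, so we may assume $\sqrt v\ge120d$. They also give $v/s=O(N^{-1/3})$, so $m=\Theta(s/v)$. Moreover,
$$mT=O\big(C_0s^2\sigma^{1/2}v^{-7/4}\big)=O\big(C_0C_1^{-7/4}N\big),$$
and therefore $m(3T+2v)<N/2$.

*The instance.* For each $i\le m$, a team of $v$ users chooses independently and uniformly between new passwords $p_i$ and $q_i$. A further $\alpha_i$ users are known to use $p_i$, and $\beta_i$ are known to use $q_i$. We draw all these offsets independently, with $\alpha_i$ uniform on $\{1,\dots,T\}$ and $\beta_i$ uniform on $\{T+v+1,\dots,2T+v\}$. The remaining users, who number more than $N/2$, share one other known password. It suffices to bound the gain on average over the offsets, since they can then be fixed.

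Write the counts of $p_i$ and $q_i$ as
$$x_i=\alpha_i+v/2+\xi_i,\qquad y_i=\beta_i+v/2-\xi_i .$$
The centered binomial $\xi_i$ has $\mathbb E\xi_i^2=v/4$ and, by Khintchine's inequality, $\mathbb E|\xi_i|\ge\sqrt v/4$.

The $y_i$ occupy positions $2,\dots,m+1$ of $f$, and the $x_i$ occupy the next $m$ positions. Break ties by index, and let $\tilde x_i,\tilde y_i$ be the corresponding entries of $\tilde f$. The attacker sees these two collections without their indices.

*The attack.* A pair $(\tilde x_j,\tilde y_k)$ *matches* team $i$ if
$$|\tilde x_j-\alpha_i-v/2|\le w\quad\text{and}\quad|\tilde x_j+\tilde y_k-\alpha_i-\beta_i-v|\le2d .$$
The attacker takes any match. It guesses $p_i$ for the whole team if $\tilde x_j>\alpha_i+v/2$, and $q_i$ otherwise. If there is no match, it guesses $p_i$.

*False matches.* Fix $j,k\ne i$, possibly equal. Given $\alpha_i,\beta_i$ and all the $\xi$'s, the point $(x_j,y_k)$ is uniform on a $T\times T$ square. Define
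$$R(x,y)=\max\big\{0,\ |x-\alpha_i-v/2|-w,\ |x+y-\alpha_i-\beta_i-v|-2d\big\}.$$
For $(\tilde x_j,\tilde y_k)$ to match, one of its two errors must be at least $R/2$, where $R=R(x_j,y_k)$. Given the offsets and all passwords, this has probability at most $\min\{1,16\sigma^3/R^3\}$.

For each integer $a\ge0$, there are $O(4^aw\sigma)$ integer points with $R\le2^a\sigma$. Summing over dyadic ranges of $R$ bounds the probability of this match by $O(w\sigma/T^2)$. For large $C_0$, a union bound shows that a match with $j,k\ne i$ exists with probability at most $0.001$.

*The gain.* Call team $i$ *bad* if it has such a false match, if the error in $\tilde x_i$ or $\tilde y_i$ exceeds $d$, or if $|\xi_i|>19\sqrt v$. By Definition 2 and Chebyshev's inequality, a team is bad with probability at most $0.004$.

Suppose the team is not bad. Then $(\tilde x_i,\tilde y_i)$ matches. Every match has $j=i$ or $k=i$, and hence $|\tilde x_j-x_i|\le3d$. So the attacker guesses the majority whenever $|\xi_i|>3d$.

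Without the list, one guess per account cracks at most $v/2$ of the team in expectation. Guessing the majority cracks $v/2+|\xi_i|$, and guessing the minority cracks $v/2-|\xi_i|$. By Cauchy–Schwarz, the expected gain on team $i$ is at least
$$\mathbb E|\xi_i|-6d-2\sqrt{0.004\cdot v/4}\ \ge\ \sqrt v/8 .$$
The total is $m\sqrt v/8=\Omega(s/\sqrt v)=\Omega(N^{2/7}s^{3/7}\sigma^{-1/7})$. □

**Reminder of Lemma 4.** *If $n,T\le N$, $T\le\ell\Delta$, $DT\le\ell\Delta^2$ and $nT^2\le\ell^2\Delta^3$, then the block channel has $I(\theta;\Phi)=O(\Delta L^2)$.*

*Proof of Lemma 4.* We construct a short summary $\Lambda$ of $\theta$ and apply Fact 1(d). Fix $\theta$, and put $M=\ell\Delta/D\ge1$.

*Step 1: Removing repeated inputs.* Group the inputs by first coordinate. There are at most $D/\ell\le\Delta$ groups. While some point accounts for more than a $1/M$ fraction of the inputs remaining in its group, remove all copies of that point. This happens at most $M\ln n+1$ times per group, so at most $\Delta(\ln n+1)$ distinct points are removed.

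From now on, $i$ and $k$ range over the $n'$ remaining inputs. If $n'=0$, the removed points and their multiplicities determine the law of $\Phi$ and form the whole summary. Otherwise, define
$$\rho_j(x)=\sum_k\Pr[Y_k^j=x].$$
Each $\rho_j$ is positive and sums to $n'$. Also $\ln\rho_j$ is $1/\ell$-Lipschitz, because this property survives mixing, convolution and reduction modulo an integer.

We claim that for every point $y$,
$$\sum_k\Pr[Y_k=y]\le\frac{\rho_1(y^1)}{M\ell^{\,r-2}}.\tag{5}$$
The left side is $\mathbb E\,|\{k:\theta_k=y-J\}|$, where $J$ is one noise vector. By the removal rule, this count is at most $|\{k:\theta_k^1=y^1-J^1\}|/M$, whose mean is $\rho_1(y^1)/M$. When $r=3$, the count also vanishes unless $J^2\equiv y^2\pmod\ell$. That event has probability $1/\ell$ and is independent of $J^1$. This proves (5).

*Step 2: Comparison with Poisson counts.* Let $P$ be the law of the histograms of the remaining $Y_k$. Let $Q$ be the law under which all histogram entries are independent Poisson variables with means $\rho_j(x)$. Steps 2–4 show that
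$$\mathrm{KL}(P\|Q)=O(\Delta L).\tag{6}$$

Give each $i$ an independent uniform arrival time $t_i\in(0,1)$. Let $\Phi_i=(\phi_i^1,\dots,\phi^r_i)$ be the histograms of those $Y_k$ with $t_k\le t_i$. For fixed times $\mathbf t$, the arrival of $Y_i$ raises the entropy of the histograms by exactly $I(Y_i;\Phi_i)$, because $Y_i$ is independent of the earlier arrivals. Hence
$$H(P)=\sum_iI(Y_i;\Phi_i\mid\mathbf t).$$

Define
$$g_i(y)=\prod_{j=1}^r\frac{\phi_i^j(y^j)}{t_i\,\rho_j(y^j)} .$$
The final histograms of the remaining $Y_k$ satisfy $\prod_x\phi^j(x)!=\prod_i\phi_i^j(Y_i^j)$. Since also $\mathbb E\ln(1/t_i)=1$, the Poisson formula gives
$$\mathbb E_P[-\ln Q]=\sum_i\mathbb E\ln g_i(Y_i).$$

Subtract the entropy identity from this one. Apply Fact 1(e) for fixed times, and then Jensen's inequality over the times other than $t_i$. This yields
$$\mathrm{KL}(P\|Q)\le\sum_i\int_0^1\mathbb E\ln\bar g_i(Y_i,t)\,dt,\qquad \bar g_i(y,t):=\mathbb E[g_i(y)\mid t_i=t].\tag{7}$$

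*Step 3: Bounding $\bar g_i$.* Fix $i$, $y$ and $t$. Put $a_j=1/(\ell t\rho_j(y^j))$ and $a=\sum_ja_j$. Given $t_i=t$, index $i$ is present in $\Phi_i$, and every other index is present independently with probability $t$.

Expand $\prod_j\phi_i^j(y^j)$ as a sum over $r$-tuples of indices, and group the tuples by which indices coincide. Distinct indices are independent, so
$$\bar g_i(y,t)\le\sum_{\Pi}\prod_{A\in\Pi}w_A,\qquad w_A=\frac{\Pr[Y_i^A=y^A]+t\sum_k\Pr[Y_k^A=y^A]}{\prod_{j\in A}t\rho_j(y^j)} .$$
Here $\Pi$ ranges over the set partitions of $\{1,\dots,r\}$, and a superscript $A$ restricts to the coordinates in $A$. There are three cases.

- Every coordinate of $Y_i$ is uniform modulo $\ell$, so $w_{\{j\}}\le1+a_j$.
- If $r=3$ and $j<j'$, then $Y_k^j$ is a function of $U_{k,j}$, and $Y_k^{j'}$ is uniform modulo $\ell$ given $U_{k,j}$. So $w_{\{j,j'\}}\le(1+a_j)a_{j'}$.
- By (5) and $\Pr[Y_i=y]\le\ell^{1-r}$, we have $w_{\{1,\dots,r\}}\le(\ell a_1+\ell/M)\prod_{j\ge2}a_j$.

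The partitions with more than one part contribute at most $(1+a)^3+3a(1+a)^2\le(1+a)^6$. For both values of $r$, it follows that
$$\bar g_i(y,t)\le(1+a)^6\,(1+\ell a_2/M)\,(1+\ell a_1a_2).\tag{8}$$

*Step 4: Averaging.* Let $y$ be distributed as $Y_i$ for a uniformly random remaining $i$. Then $y^j$ has law $\rho_j/n'$. So $\mathbb E[1/\rho_j(y^j)]$ equals $D/n'$ for $j=1$ and $T/n'$ otherwise. By (2),
$$\mathbb E\,a\le\frac{3\Delta}{tn'},\qquad\mathbb E\,\frac{\ell a_2}M\le\frac\Delta{tn'} .$$
We use Jensen's inequality and the bound $\int_0^1\ln(1+x/t)\,dt\le x\,(1+\ln(1+1/x))$. These show that the first two factors of (8) contribute $O(\Delta L)$ to (7).

For the last factor we use $\int_0^\infty\ln(1+x/t^2)\,dt=\pi\sqrt x$ and Cauchy–Schwarz. Its contribution is at most
$$\pi n'\,\mathbb E\Big[\big(\ell\rho_1(y^1)\rho_2(y^2)\big)^{-1/2}\Big]\le\pi\sqrt{DT/\ell}\le\pi\Delta .$$
This proves (6).

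*Step 5: The summary.* Let $\Lambda$ record the removed points and their multiplicities. For each $j$, let it also record $\ln\rho_j(x)$, rounded to the nearest multiple of $1/n$, at every $\lceil T/\Delta\rceil$-th residue $x$ starting from $0$. There are $O(\Delta)$ rounded values. Each has $N^{O(1)}$ possibilities, since $|\ln\rho_j|\le T+\ln N$. Thus $H(\Lambda)=O(\Delta L^2)$.

Define $\ln\hat\rho_j(x)$ to be the last recorded value at or before $x$. Then $z_j(x)=\ln(\hat\rho_j(x)/\rho_j(x))$ satisfies
$$|z_j(x)|\le\frac T{\ell\Delta}+\frac1n\le2 .$$
Let $\hat Q$ be the product Poisson law with means $\hat\rho_j(x)$. The means under $P$ are $\rho_j(x)$, so
$$\mathrm{KL}(P\|\hat Q)-\mathrm{KL}(P\|Q)=\sum_{j,x}\rho_j(x)\big(e^{z_j(x)}-1-z_j(x)\big)=O\Big(\frac{nT^2}{\ell^2\Delta^2}+1\Big)=O(\Delta).$$

Given $\theta$, the histograms of the removed inputs are independent of the rest, and their law depends only on $\Lambda$. Let $Q_\Lambda$ be the convolution of that law with $\hat Q$. By data processing and (6),
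$$\mathrm{KL}(\mathrm{Law}(\Phi\mid\theta)\,\|\,Q_\Lambda)\le\mathrm{KL}(P\|\hat Q)=O(\Delta L).$$
Fact 1(d) now gives $I(\theta;\Phi)=O(\Delta L^2)$. □
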